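# How Many Ratings Must Be Read? Unconditional Time–Data Trade-offs for Jointly Clustering Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times n$ binary matrix whose rows and columns form hidden clusters of size $K$, and of which $m$ random noisy entries are available. Xu, Wu, Zhu, Hajek, Srikant and Ying showed that cluster recovery requires $m$ to be of order at least $m_0=n^{3/2}/K$, and observed that faster algorithms apply as $m$ grows. We ask how much work extra data can save for an arbitrary algorithm, by counting the entries it must read. We show that the optimal number of adaptive reads is $m_0(m_0/m)^{1/3}$, up to a factor $n^{o(1)}$. This holds on a polynomial range of $m$ above $m_0$ for every $K=n^\beta$ with $0<\beta<1/2$. For $\beta\le 1/5$, the range is the whole gap between their lower bound and their best algorithm. Non-adaptive algorithms gain nothing in this range. For distinct real block ratings the answer is different: the optimal running time is $m_0(m_0/m)$, up to $n^{o(1)}$. No complexity assumption is used.

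## I. Introduction

Rating matrices and gene expression matrices often have clusters among both their rows and their columns. Typically few entries are available, yet the number of available entries is very large. It is therefore useful to know both how much data must exist and how much of it must be processed.

We study the model of [1]–[3]. There are $n$ users and $n$ movies, each divided into $r$ clusters of size $K$. Each user cluster gives each movie cluster a random rating $\pm1$, and about $m$ noisy ratings are observed. Xu et al. [1] proved that exact recovery is impossible when $m$ is a small multiple of
$$m_0=n^{3/2}/K .$$
Their combinatorial method succeeds without noise at about $m_0\sqrt K$ observations, and successively faster methods succeed with more. They interpreted this as a smooth time–data trade-off.

That trade-off compares particular algorithms. It leaves open how much work every algorithm must do, and how fast this amount can fall as $m$ grows. We address these questions by charging an algorithm only for the ratings it reads. It knows for free which ratings are available, and it may choose each read in light of the earlier ones. A lower bound on this cost is also a lower bound on running time.

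Our contributions are as follows.

- **A cube-root law.** On a polynomial range of $m$ above $m_0$, every algorithm must read about $(m_0^4/m)^{1/3}$ ratings, even to label a constant fraction of the users correctly. This is the main result.
- **A matching method.** An adaptive method recovers all clusters with that many reads. It thus reads polynomially fewer ratings than must exist for recovery to be possible. No non-adaptive method does so in this range.
- **A different law for real ratings.** Whatever the distribution of the block ratings, $\Omega(m_0^2/m)$ reads are necessary. For distinct real ratings, we give an algorithm whose running time has this exponent.

For binary ratings outside the range of the first result, our bounds differ by at most a factor $K$, up to logarithms. We do not close that gap.

Section II reviews related work, and Section III gives the model and a summary. Section IV states the lower bounds. Sections V and VI describe the two methods. Section VII contains the proofs, and Section VIII concludes.

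## II. Related Work

### A. Biclustering

Minimax rates for estimating a partially observed biclustered matrix are derived in [4]. Low-degree lower bounds for biclustering appear in [5], [6]. For Gaussian data, [6] also shows that exhaustive search can exploit the row and column clusters together. In these works the estimator uses all the data.

### B. Time–data trade-offs

Trade-offs within hierarchies of convex relaxations are studied in [7]. For certain learning problems, [8] and [9] show that more data reduces computation, assuming cryptographic or average-case hardness. For planted clique, [10] determines the number of queries needed by non-adaptive low-degree algorithms. Our lower bounds apply to all algorithms.

### C. Adaptive queries

Adaptive queries have been studied for planted clique [11], community detection [12], [13], pair matching [14] and clustering from binary feedback [15]. Here the queries are restricted to a sparse random set of entries, and we study how the cost depends on the size of that set. We know of no earlier result on this dependence for biclustering.

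## III. Model and Main Results

### A. Model

Each user or movie $v$ has a label $\sigma_v\in[r]$. The labeling is uniform among *balanced* labelings, those with $K=n/r$ users and $K$ movies per label. The block rating matrix $B$ has independent uniform $\pm1$ entries, and $R_{ij}=B_{\sigma_i\sigma_j}$. Independently, each entry is flipped with a known constant probability $p<1/2$, and belongs to the observed set $\Omega$ with probability $q$. In the notation of [1], $q=1-\epsilon$. Put $m=n^2q$.

Throughout,
$$K=\Theta(n^\beta),\qquad q=\Theta(n^{-\alpha}),\qquad 0<\beta<\tfrac12,\qquad 0<\alpha<\tfrac12+\beta .$$
The last condition says that $(m/m_0)^2=nK^2q^2$ grows polynomially. For $\beta\ge1/2$ one has $m_0=O(n)$, which is no more than the cost of touching every user.

An algorithm is given $\Omega$ and *reads* the values of entries of $\Omega$ one at a time. It is *non-adaptive* if the positions it reads do not depend on these values. Its output is compared with $\sigma$ up to renaming of clusters.

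### B. Main Results

Table I summarizes the results. Note that
$$(m_0^4/m)^{1/3}=(r^4/q)^{1/3},\qquad m_0^2/m=n/(K^2q).$$
The bounds for binary ratings match when
$$\alpha>\max\Big\{\frac{1+\beta}{2},\ \frac{1+4\beta}{3}\Big\}. \tag{1}$$

**Table I.** Cost of cluster recovery, ignoring factors $n^{o(1)}$.

| ratings | algorithms | regime | lower bound on reads | upper bound |
|---|---|---|---|---|
| binary | all | (1) | $(m_0^4/m)^{1/3}$ | $(m_0^4/m)^{1/3}$ reads |
| binary | all | any | $n+m_0^2/m$ | $n+\min\{(m_0^4/m)^{1/3},Km_0^2/m\}$ reads |
| binary | non-adaptive | any | $\min\{m_0,Km_0^2/m\}$ | |
| continuous, $p=0$ | all | $\alpha>2\beta$ | $m_0^2/m$ | $m_0^2/m$ time |

The first inequality in (1) says that $nKq^2$ is polynomially small. This is where the combinatorial method of [1] fails. The second follows from the first when $\beta\le1/5$. For every $\beta<1/2$, condition (1) holds on a nonempty interval of $\alpha$ ending at the lower bound of [1].

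Suppose that $m=Cm_0$ lies in this range. The surplus factor $C$ is worth nothing to a non-adaptive algorithm. It saves an adaptive algorithm a factor $C^{1/3}$ with binary ratings, and a factor $C$ with real ratings.

### C. Notations

A set of entries is viewed as a bipartite graph on the $2n$ users and movies. We write $G[S]$ for an induced subgraph, $e_G(U,W)$ for the number of edges between $U$ and $W$, and $\|G\|$ for the spectral norm of the adjacency matrix. A *block* is the set of entries between one user cluster and one movie cluster. An edge *collides in $G$* if its block contains another edge of $G$.

An event holds a.a.s. if its probability tends to one. Positive constants $c,C$ may depend on all fixed parameters, and $n$ is always assumed large.

## IV. Lower Bounds

**Theorem 1.** *Assume (1), and fix $\delta,\gamma>0$. Any algorithm that reads at most $n^{-\delta}(m_0^4/m)^{1/3}$ entries a.a.s. labels fewer than $\gamma n$ users correctly.*

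The exponent has a simple origin. A $t\times t$ submatrix has clusters of size $t/r$. The lower bound of [1] suggests that it can be clustered only if $t(t/r)^2q^2\gtrsim1$. It then contains $t^2q\gtrsim(r^4/q)^{1/3}$ observed entries. Theorem 1 says that no adaptive strategy can get started more cheaply.

The difficulty is feedback. Only colliding entries carry information about $\sigma$, but an algorithm with a little information can steer its reads toward more collisions. The proof shows that useful information requires a vertex set with many collisions per vertex. It then shows that such a set is very unlikely to form while the algorithm has no useful information.

The next bounds hold in the whole parameter range.

**Theorem 2.**

*(a) Any algorithm that reads at most $m_0^2/(200m)$ entries a.a.s. fails to recover the user clusters exactly. This remains true for $p=0$ and i.i.d. block ratings of any distribution.*

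*(b) For binary ratings and fixed $\gamma>0$, any non-adaptive algorithm that reads at most $\min\{m_0,Km_0^2/m\}$ entries a.a.s. labels fewer than $\gamma n$ users correctly.*

**Comparison to previous work.** No algorithm reads more than about $m$ entries, and both $(m_0^4/m)^{1/3}$ and $m_0^2/m$ equal $m$ at $m=m_0$. The lower bound of [1] is thus the common endpoint of the two curves.

Like that bound, Theorem 2(a) holds even when the movie clusters are known. Theorem 1 uses that both sides are unknown and that a rating carries only one bit.

One step of its proof fixes a maximal set of coordinates to obtain a spread-out distribution. This device comes from communication complexity [16] and is also used for sunflowers [17]. We combine it with a high moment of the likelihood ratio.

## V. Seed-and-Grow Method

The method clusters a small submatrix and then repeatedly doubles the set of labeled users. Let
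$$\theta=1-2p,\qquad \kappa=\max\{1,(rq^2)^{-1/3}\},\qquad k=\lceil\kappa\log^2n\rceil .$$
Call the instance *sparse* if $rq^2\le1$, and *dense* otherwise.

**Score.** Give the entries independent uniform priorities. For a set $b$ of entries, let $f(b)=yy'-\theta^2$, where $y,y'$ are its two observed ratings of highest priority. Put $f(b)=0$ if fewer than two are observed. A labeling of the first $rk$ users and movies is *admissible* if all its classes have size in $[0.9k,1.1k]$. Its *score* is the sum of $f$ over its $r^2$ blocks.

**Test.** A *template* is a set of $u$ users from one cluster. Let $k'=\lfloor k/2\rfloor$ in the sparse case and $k'=1$ in the dense case. Put
$$\pi_u=1-(1-q)^{uk'},\qquad z=\lceil \log^2n/(\pi_1\pi_u)\rceil .$$
Choose disjoint movie groups $M_1,\dots,M_z$ as follows. In the sparse case, draw $z$ movie clusters without replacement and take the first $k'$ members of each. In the dense case, draw $z$ single movies without replacement.

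Let $Y_s(A)$ be the first observed rating in $A\times M_s$, or $0$ if there is none. A user $i\notin A$ *matches* the template $A$ if
$$\sum_{s=1}^z Y_s(\{i\})\,Y_s(A)\ge\tfrac34\theta^2\pi_1\pi_u z .$$
All tests in one stage use the same groups.

> **Algorithm 1: Seed and Grow**
>
> 1. (Seed) Set $t=rk$. In the sparse case, read the observed entries among the first $t$ users and movies, and take an admissible labeling of maximum score. In the dense case, cluster the first $t$ users by testing all pairs with $u=1$.
> 2. (Grow) While $t<n$, take the first $u=\lfloor t/(2r)\rfloor$ members of each user cluster as its template. Assign users $t+1,\dots,\min\{2t,n\}$ to the templates they match, and double $t$.
> 3. Cluster the movies in the same way.

**Theorem 3.** *Algorithm 1 a.a.s. recovers all user and movie clusters and reads*
$$O\Big(\big(n+\min\{(m_0^4/m)^{1/3},\,Km_0^2/m\}\big)\log^5n\Big)$$
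*entries.*

Under (1) this bound is $O((m_0^4/m)^{1/3}\log^5 n)$, so Theorem 1 is tight. The tightness concerns reads, since the seed step takes superpolynomial time in the sparse case.

**Comparison to previous work.** Clustering a small set and then classifying the rest against it is a familiar plan in adaptive community detection [12], [14]. The seed step is a counterpart, for erased binary entries, of the joint exhaustive search for Gaussian data in [6]. The doubling keeps the cost of each later stage from exceeding that of the seed, apart from a term nearly linear in $n$.

## VI. Collision Method for Real Ratings

Real-valued block ratings were proposed as a further direction in [1]. Suppose that $p=0$ and that the block ratings are i.i.d. from a continuous distribution. Two entries are then equal exactly when they lie in the same block. We assume that the observed entries are stored in row lists and column lists, and that comparing two ratings takes unit time.

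Fix a large integer $J$, and let $\Gamma=K^{1/J}$ and $w=\lceil\Gamma^2/(Kq)^2\rceil$.

> **Algorithm 2: Collision Method**
>
> 1. Read the rows of a set $I$ of $w$ users. Split the movies into $J$ nearly equal intervals $P_0,\dots,P_{J-1}$. Form $w$ groups, each consisting of one of the first $w$ movies.
> 2. For $s=0,\dots,J-2$, keep the first $\lceil w/\Gamma^{s+1}\rceil$ groups. For each, read its columns outside $I$. Replace the group by $\lceil\Gamma^{s+1}\rceil$ movies of $P_{s+1}$ that have one of the values just read in a row of $I$.
> 3. Read the columns of the final groups. Join two users outside $I$ whenever they share a value.
> 4. Repeat Steps 1–3 with a second, disjoint set $I$, and output the connected components of all joins. Cluster the movies in the same way.

**Theorem 4.** *Assume $\alpha>2\beta$. For every $\eta>0$ there is a $J$ such that Algorithm 2 a.a.s. recovers all clusters in time $O(n^\eta m_0^2/m)$.*

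With Theorem 2(a), this determines the exponent of the optimal running time. The time falls from $m_0$ to $n$ as $m$ grows from $m_0$ to $r^2$. Theorem 4 also shows that Theorem 1 is false for general rating alphabets.

## VII. Proofs

### A. A change of measure

In the lower bounds we may take $p=0$, since an algorithm can add flips itself. We may also assume that the algorithm is deterministic and reads exactly $T$ distinct entries.

Let $\mathbb P_0$ denote the model with i.i.d. uniform labels. On each side, the balanced vector of cluster sizes is the most likely of at most $(n+1)^r$ possibilities. Hence, for every event $E$,
$$\mathbb P(E)\le(n+1)^{2r}\,\mathbb P_0(E). \tag{2}$$

Fix $\Omega$ and run the algorithm on $y\in\{\pm1\}^\Omega$. Let $e_1,e_2,\dots$ be its reads, and let $G_t=\{e_1,\dots,e_t\}$. For a labeling $\sigma$, let $\hat y_s(\sigma)$ be the first value read before time $s$ in the block of $e_s$, or $0$ if there is none. Define
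$$W_t(\sigma)=\prod_{s\le t}\big(1+y_{e_s}\hat y_s(\sigma)\big).$$
Given $\sigma$, the first $t$ values have probability $2^{-t}W_t(\sigma)$. So if $E$ is determined by $\Omega$, $\sigma$ and the first $t$ reads, then
$$\mathbb P_0(E\mid\Omega)=\mathbb E_y\mathbb E_\sigma\big[W_t(\sigma)\mathbf 1_E\big], \tag{3}$$
where $y$ and $\sigma$ are independent and have i.i.d. uniform coordinates.

**Lemma 1.** *Let $D=o(n\log n)$. With probability tending to one, it is not the case that at most $D$ edges collide in $G_T$ and $\gamma n$ users are labeled correctly.*

*Proof.* On this event $W_T\le2^D$. Given $y$, the output is fixed, and it is correct on $\gamma n$ users with probability at most $r!\,2^nr^{-\gamma n}$. By (2) and (3), the event has probability at most $(n+1)^{2r}2^{D+n}r!\,r^{-\gamma n}=o(1)$. ∎

In particular, $n$ reads never suffice for binary ratings.

### B. Proof of Theorem 1

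Decreasing $\delta$ strengthens the claim. By (1) and $nK^2q^2\ge1$, we may therefore assume
$$nKq^2\le n^{-3\delta},\qquad nK^4q^3\le n^{-3\delta},\qquad K^2q\le n^{-3\delta}. \tag{4}$$
Set
$$T=\lfloor n^{-\delta}(r^4/q)^{1/3}\rfloor,\quad \Delta=2nq,\quad L=n^{\delta/10},\quad N=\lfloor n^{-\delta}(Kq)^{-2}\rfloor,$$
and define the constants
$$h=\lceil12/\delta\rceil,\qquad \ell=\lceil3/\delta\rceil,\qquad H=5h+12\ell^2 .$$
Then
$$\Delta\le T/r,\qquad \Delta\le qT,\qquad qT^3\le n^{-3\delta}r^4,\qquad N\ge n^\delta\max\{r,1/q\}. \tag{5}$$
The first inequality follows from $\Delta^2/r=4nKq^2$ and $(r/q)^{1/3}\ge\sqrt r$. The second follows from $r^4/(qn^3)=nq/(K^2q)^2\ge n^{6\delta}$, which gives $T\ge2n$. The last follows from $(Kq)^{-2}=r/(nKq^2)=q^{-1}/(K^2q)$.

Let $\Omega'$ be the set of edges that collide in $\Omega$. Call $\sigma$ *regular* for $\Omega$ if it is balanced and the following hold for all user sets $U$ and movie sets $W$.

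- **(R1)** All degrees in $\Omega$ are at most $\Delta$.
- **(R2)** $e_\Omega(U,W)\le2q|U||W|+2(|U|+|W|)\log n$.
- **(R3)** Each vertex $v$ has at most $h$ neighbors that are adjacent to another vertex of the cluster of $v$.
- **(R4)** If $\min\{|U|,|W|\}\le n^{\delta/4}N$, then $e_{\Omega'}(U,W)\le h(|U|+|W|)$.

**Lemma 2.** *Every fixed balanced labeling is a.a.s. regular.*

*Proof.* (R1) follows from the Chernoff bound. Since $\mathbb E\exp(e_\Omega(U,W))\le \exp(2q|U||W|)$, a given pair violates (R2) with probability at most $n^{-2(|U|+|W|)}$. These probabilities sum to $o(1)$ over nonempty $U,W$. The count in (R3) is dominated by $\mathrm{Bin}(n,Kq^2)$, so it exceeds $h$ with probability at most $(nKq^2)^h\le n^{-36}$.

For (R4), let $\lambda=n^{\delta/4}$. Consider a block with $b$ entries in $U\times W$. The probability that it has exactly $s$ observed entries, at least one of them in $U\times W$, is at most $bq(K^2q)^{s-1}$. The block then contributes at most $s$ to $e_{\Omega'}(U,W)$, and contributes nothing if $s<2$. Blocks are independent and $\lambda K^2q\le1/2$, so
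$$\mathbb E\lambda^{e_{\Omega'}(U,W)}\le\exp\big(2\lambda^2K^2q^2|U||W|\big)\le \exp(|U|+|W|).$$
A given pair thus violates (R4) with probability at most $(3n^{-3})^{|U|+|W|}$. These probabilities also sum to $o(1)$. ∎

**Lemma 3.** *Under (R1) and (R2), every $G\subseteq\Omega$ with at most $T$ edges satisfies $\|G\|\le L\sqrt{qT}$.*

*Proof.* For $D=1,2,4,\dots\le\Delta$, consider the edges at movies whose degree in $G$ lies in $[D,2D)$. There are at most $T/D$ such movies. By (R2), every nonempty subgraph of this graph has a user of degree at most $4qT/D+4\log n$ or a movie of degree at most $4\log n$.

Deleting such vertices one at a time splits the edges into two graphs. In the first, user degrees are at most $4qT/D+4\log n$ and movie degrees are at most $2D$. In the second, they are at most $\Delta$ and $4\log n$. The norm of a bipartite graph is at most the geometric mean of its two maximum degrees. Summing over $D$ and using $\Delta\le qT$ gives $\|G\|=O(\sqrt{qT}\log^{3/2}n)$. ∎

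Say that $\sigma$ is *$A$-sparse for $G$* if, for every vertex set $S$, at most $A|S|$ edges collide in $G[S]$. We will show that $\sigma$ is a.a.s. $H$-sparse for $G_T$.

For $t\le T$, a vertex set $S$ and $a\in[r]^S$, define
$$Z_t(S,a)=\mathbb E_\sigma\big[W_t(\sigma)\,\mathbf 1\{\sigma\text{ is regular and }(H+2)\text{-sparse for }G_t,\ \sigma_S=a\}\big]$$
and
$$Z^*=\max_{t,S,a}\ (r/L)^{|S|}Z_t(S,a).$$
These are functions of $y$. The next lemma is the main step. It says that, while sparsity holds, no assignment of labels becomes much more likely than it was initially.

**Lemma 4.** *For every $\Omega$, $\mathbb E_yZ^*\le e^{CN}$.*

*Proof.* Fix $y$ with $Z^*>0$, and let $(t,S,a)$ attain the maximum. Let $\nu$ be the probability law on labelings proportional to the integrand of $Z_t(S,a)$. By maximality, for every $S'$ disjoint from $S$ and every $a'$,
$$\nu(\sigma_{S'}=a')\le(L/r)^{|S'|}. \tag{6}$$

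*Step 1: collisions under $\nu$.* Let $p_e$ be the $\nu$-probability that $e$ collides in $G_t$. We claim that
$$\sum_{e\in G_t}p_e^2\le C_1|S|+N,\qquad C_1=H+h+3. \tag{7}$$

For vertices on the same side, write $u\approx v$ if $u=v$, or if both lie in $S$ and $a_u=a_v$. Call $(i,j)\in G_t$ *forced* if another edge $(i',j')\in G_t$ has $i\approx i'$ and $j\approx j'$. A forced edge has an endpoint in $S$. Consider any labeling in the support of $\nu$. By its sparsity, at most $(H+2)|S|$ forced edges have both endpoints in $S$. By (R3), at most $h|S|$ have exactly one.

Let $\mu(v)=\sum_{u\approx v}\deg_{G_t}(u)$. This is at most $K\Delta$ for $v\in S$, and at most $\Delta$ otherwise. By (6), if $u\not\approx v$, then $\nu(\sigma_u=\sigma_v)\le L^2/r$. Likewise, one such equality between users and one between movies hold together with probability at most $L^4/r^2$. So an unforced edge $e=(i,j)$ has
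$$p_e\le\big(\mu(i)+\mu(j)\big)L^2/r+TL^4/r^2 .$$
The unforced edges therefore contribute at most
$$\frac{3L^4}{r^2}\big(|S|K^2\Delta^3+2T\Delta^2\big)+\frac{3L^8T^3}{r^4}
\le 24L^4nK^4q^3\,|S|+\frac{9L^8T^3}{r^4}\le|S|+N,$$
by (4) and (5). This proves (7).

*Step 2: independent copies.* Let $\rho=\lceil30/\delta\rceil$. For labelings $\sigma^1,\dots,\sigma^\rho$, let $X$ count the edges that collide in $G_t$ under at least two of them. Put $x(S)=\rho^2(C_1|S|+N)$.

If the labelings are independent samples from $\nu$, then (7) gives $\mathbb EX\le x(S)/2$. So $X\le x(S)$ with probability at least $1/2$. It follows that $Z_t(S,a)^\rho\le2\Phi_t(S,a)$, where
$$\Phi_t(S,a)=\mathbb E_{\sigma^1,\dots,\sigma^\rho}\Big[\mathbf 1\{X\le x(S)\}\prod_{b=1}^\rho W_t(\sigma^b)\,\mathbf 1\{\sigma^b_S=a\}\Big]$$
and the labelings are now independent and uniform. The quantity $\Phi_t(S,a)$ is defined and nonnegative for every triple. Hence, for every $y$,
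$$(Z^*)^\rho\le2\sum_{t,S,a}(r/L)^{\rho|S|}\,\Phi_t(S,a). \tag{8}$$

*Step 3: averaging over $y$.* Fix $\sigma^1,\dots,\sigma^\rho$. Let $X_s$ count the times $s'\le s$ at which $\hat y_{s'}(\sigma^b)\ne0$ for at least two values of $b$. Then $X_t\le X$.

The factor $\prod_b(1+y_{e_s}\hat y_s(\sigma^b))$ is always at most $2^\rho$. It has conditional mean one when at most one $\hat y_s(\sigma^b)$ is nonzero, because $y_{e_s}$ is a fresh uniform sign. Thus $2^{-\rho X_s}\prod_bW_s(\sigma^b)$ is a nonnegative supermartingale starting at one, and
$$\mathbb E_y\Phi_t(S,a)\le r^{-\rho|S|}\,2^{\rho x(S)} .$$
Substituting in (8) and using $L^\rho\ge n^3$,
$$\mathbb E_y(Z^*)^\rho\le2(T+1)\,2^{\rho^3N}\big(1+r\,2^{\rho^3C_1}n^{-3}\big)^{2n}\le4(T+1)\,2^{\rho^3N}.$$
Jensen's inequality completes the proof. ∎

Next we show that a failure of sparsity produces many copies of an unlikely structure.

A *chain* in $G$ consists of a path $v_0,\dots,v_\ell$ in $G$ with edges $g_1,\dots,g_\ell$, further edges $g_1',\dots,g_\ell'$ of $G$, and labels on all their vertices. Put $V_0=\{v_0\}$ and $V_s=V_{s-1}\cup g_s\cup g_s'$. We require, for every $s$, that

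- the labels put $g_s$ and $g_s'$ in the same block;
- $v_s\notin V_{s-1}$;
- $g_s'$ has an endpoint outside $V_{s-1}\cup\{v_s\}$.

The *weight* of the chain is $(L/r)^{|V_\ell|}$.

**Lemma 5.** *Under (R1) and (R2), the chains in any $G\subseteq\Omega$ with at most $T$ edges have total weight at most $1/n$.*

*Proof.* There are at most $2n\|G\|^\ell$ paths. Summing the weight of $v_0,\dots,v_\ell$ over their labels gives $L^{\ell+1}$, and these labels determine all the others.

The edge $g_s'$ has either two new vertices, with at most $T$ choices, or one new vertex, with at most $3\ell\Delta$ choices. It therefore contributes a factor at most
$$TL^2/r^2+3\ell\Delta L/r\le2TL^2/r^2 .$$
By Lemma 3 and (5), the total weight is at most
$$2nL\big(2L^4\sqrt{qT^3}/r^2\big)^\ell\le2nL\,n^{-\delta\ell}\le1/n .\qquad∎$$

**Lemma 6.** *If $\sigma$ is regular but not $H$-sparse for $G\subseteq\Omega$, then $G$ has $N$ vertex-disjoint chains whose labels agree with $\sigma$.*

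*Proof.* Choose $S$ such that the set $F$ of edges colliding in $G[S]$ has size greater than $H|S|$. Let $\phi$ be a permutation of $F$ that preserves blocks and has no fixed point.

Suppose that fewer than $N$ disjoint chains have been found inside $S$, and let $U$ be their vertex set. Then $|U|\le(3\ell+1)N$. Since $F\subseteq\Omega'$, (R4) shows that at most $2h|S|$ edges of $F$ meet $U$. Delete $g$ from $F$ if $g$ or $\phi(g)$ meets $U$. More than $(h+12\ell^2)|S|$ edges remain, so they contain a nonempty subgraph of minimum degree greater than $h+12\ell^2$.

Grow a path in this subgraph, taking $g_s'=\phi(g_s)$. At $v=v_{s-1}$, an edge $g=vv'$ is unusable only in the following cases.

- $v'\in V_{s-1}$. This excludes at most $3\ell$ edges.
- $\phi(g)\subseteq V_{s-1}$. This excludes at most $9\ell^2$ edges, since $\phi$ is injective.
- $\phi(g)$ contains $v'$. Then $v'$ is adjacent to another vertex of the cluster of $v$, so by (R3) this excludes at most $h$ edges.

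A usable edge always remains, and we obtain one more chain disjoint from $U$. ∎

*Proof of Theorem 1.* Suppose that $\sigma$ is regular, and let $t$ be the first time at which it is not $H$-sparse for $G_t$. One read adds at most two colliding edges to any $G[S]$, so $\sigma$ is still $(H+2)$-sparse for $G_t$. By Lemma 6, it agrees with $N$ disjoint chains of $G_t$.

If these chains have vertex set $S$ and labels $a$, then $Z_t(S,a)$ is at most $Z^*$ times the product of their weights. Sum over $t$ and over all $N$-tuples of disjoint chains. By (3) and Lemmas 4 and 5,
$$\mathbb P_0(\sigma\text{ is regular and not }H\text{-sparse for }G_T)\le Te^{CN}n^{-N}.$$
Since $N\ge n^\delta r$, this remains $o(1)$ after multiplication by the factor in (2). Together with Lemma 2, it shows that $\sigma$ is a.a.s. $H$-sparse for $G_T$. In particular, at most $2Hn$ edges collide in $G_T$, and Lemma 1 completes the proof. ∎

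### C. Proof of Theorem 2

Condition on (R1), which holds a.a.s. with $\Delta=2nq$.

*(a)* Reveal the movie labels, and first let the user labels be i.i.d. Put $\xi=2K^2q$, so that each movie cluster has at most $K\Delta=\xi r$ observed entries. The budget is $T\le n/(100\xi)$. Let $d=\lfloor1/(2\xi)\rfloor$.

A genie reveals a user's label just before the $(d+1)$-st read in that user's row. Also, whenever a block contains reads of two or more users, it reveals their labels. Call the remaining users *hidden*.

The genie's answers determine which reads share a block, so the values carry no further information about the labels. Given the history, the hidden labels are therefore uniform over the assignments in which no hidden user's read shares a block with another user's read.

Given all other labels, this forbids at most $d\xi r\le r/2$ labels for a hidden user. Each label thus has conditional probability at most $2/r$. So a read causes a revelation of the second kind with conditional probability at most $2\xi$, and it then reveals at most two hidden users.

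At most $T/(d+1)\le n/50$ users are revealed by the first rule. By the Chernoff bound, at most $n/5$ are revealed by the second, except with probability $e^{-cn}$. In that case more than $3n/4$ users stay hidden, and exact recovery has conditional probability at most $r!\,(2/r)^{3n/4}$. Conditioning on balanced user labels costs a factor at most $(n+1)^r=e^{o(n)}$, which proves (a).

*(b)* The graph $G_T$ is independent of $\sigma$. Two given users, or two given movies, share a cluster with probability at most $1/r$. The expected number of colliding edges is therefore at most $T^2/r^2+2T\Delta/r\le5n$. Apply Markov's inequality and Lemma 1 with $D=n\sqrt{\log n}$. ∎

### D. Proof of Theorem 3

In the sparse case, $\kappa=K(nK^2q^2)^{-1/3}$ and $\kappa^2q=(r^2q)^{-1/3}$. Hence $k=o(K)$, $k^2q=o(1)$ and $rk^3q^2\ge\log^6n$. In the dense case, $k=\lceil\log^2n\rceil=o(K)$.

By Hoeffding's and Chernoff's inequalities, the following hold a.a.s., and we condition on $\sigma$ and $B$ satisfying them.

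- Any two rows of $B$, and any two columns, have inner product at most $r/4$.
- For each $t$ used by the algorithm, every cluster has $(1\pm0.1)t/r$ members among the first $t$ users or movies.

**Lemma 7.** *In the sparse case, the seed step a.a.s. returns the true labeling, up to renaming.*

*Proof.* Let $D(b)$ be the number of pairs of entries of $b$ on which $R$ differs. Given that two entries of $b$ are observed, the pair used by $f(b)$ is uniform. Since $|b|q=o(1)$, we get $\mathbb Ef(b)\le-\theta^2q^2D(b)$. The true labeling has expected score zero.

Fix another admissible labeling, renamed to minimize the numbers $d_1$ of mislabeled users and $d_2$ of mislabeled movies. Put $d=d_1+d_2\ge1$, and assume by symmetry that $d_1\ge d/2$.

*Expected score.* For a user class $A$, let $n_A$ be the size of its largest intersection with a true cluster. Classes with $n_A>0.6k$ have distinct majority clusters. Every other class has $|A|\le4(|A|-n_A)$. Hence $d_1\le4\sum_A(|A|-n_A)$. The class $A$ contains at least $|A|(|A|-n_A)/2$ pairs of users from different true clusters, so there are at least $ckd$ such pairs in total. The two rows of $R$ in such a pair differ on at least $0.9kr/4$ seed movies.

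For a block $A\times A'$, let $n_j^\pm$ count the two signs of $R$ in its column $j$. Then
$$D(A\times A')\ge\frac{|A||A'|}{2}\sum_{j\in A'}\min\{n_j^+,n_j^-\}\ge\frac{|A'|}{2}\sum_{j\in A'}n_j^+n_j^- .$$
Summing over blocks shows that the expected score is at most $-cd\,rk^3q^2$.

*Fluctuations.* For each pair of labels, let $b$ be the true block and $b'$ the candidate block. The difference of scores is
$$\sum\big[f(b')-f(b\cap b')\big]-\sum\big[f(b)-f(b\cap b')\big].$$
Each sum has independent terms bounded by $2$. A term of the first sum is nonzero only if $b'\setminus b$ has an observed entry and $b'$ has another. This has probability at most $2k^2q^2|b'\setminus b|$. Since $\sum|b'\setminus b|\le drk$, the first sum has variance $O(d\,rk^3q^2)$. The same holds for the second.

By Bernstein's inequality, the candidate scores at least as much as the truth with probability at most $4\exp(-cd\log^6n)$. There are at most $(2nr)^d$ candidates at distance $d$, and a union bound finishes the proof. ∎

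We now analyze the tests using the true clusters. By induction over the stages, this agrees with the actual run as long as no test errs.

The groups exist. Indeed, $\pi_u\ge\frac12\min\{1,uk'q\}$, which gives $z=O(r/\log^4n)$ in the sparse case and $z=O(r\log^2n)=o(n)$ in the dense case.

Since $z\ge\log^2n$, Hoeffding's inequality for sampling without replacement applies. It shows that a.a.s., in every stage, any two rows of $B$ have inner product at most $z/2$ over the labels of the groups. The test statistic then has mean $\theta^2\pi_1\pi_uz$ for the correct template, and at most half of this for any other. Its terms are independent, bounded by one, and have total variance at most $\pi_1\pi_uz$. Since $\pi_1\pi_uz\ge\log^2n$, Bernstein's inequality bounds the error probability of each test by $\exp(-c\log^2n)$. So all tests are correct a.a.s.

It remains to count reads. The minimum in the theorem equals $r/(\kappa q)$. The seed reads $O\big(r\log^4n/(\kappa q)\big)$ entries in expectation, in both cases. A growth stage reads in expectation at most
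$$tz\pi_1+rz\pi_u=O\big((t+r/(k'q))\log^2n\big).$$
Since $k'\ge\kappa$, the expected total is $O\big((n+r/(\kappa q))\log^4n\big)$. Markov's inequality completes the proof. ∎

### E. Proof of Theorem 4

Choose $J\ge2$ so that $\Gamma^4\le nK^2q^2$ and $\Gamma^3\le n^\eta$. Then $K^2q=o(1)$ and $K^2\le w=O(n/\Gamma^2)$. The number of final groups is $w'=\lceil w\Gamma/K\rceil=O(r/\Gamma)$.

The labels a.a.s. have the following properties, and we condition on them.

- Each user cluster has at least $K/2$ members outside both sets $I$, and $O(w/r+\log n)$ members in each of them.
- Each movie cluster has at least $K/(2J)$ members in each $P_s$.
- The first $w'$ movies lie in at least $w'/2$ different clusters.

The first two follow from the Chernoff bound. The third holds because the expected number of pairs among these movies that share a cluster is $O(w'^2/r)=o(w')$.

Equal values lie in the same block. So each group stays inside one movie cluster, and no wrong join is made.

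*Growth.* Round $s$ uses the entries in $I^c\times P_s$ and $I\times P_{s+1}$. These are independent of the groups entering the round.

Fix one such group. Independently for each user cluster, the group has an observed entry from that cluster outside $I$ with probability at least $c\Gamma^sKq$. The number of users of $I$ in these clusters is a sum of independent terms of size $O(w/r+\log n)$, with mean at least $cw\Gamma^sKq$. The ratio of this mean to the term size is polynomially large. So the sum is at least half its mean, except with probability $\exp(-n^{\Omega(1)})$.

Given this, each movie of $P_{s+1}$ in the group's cluster is found independently, with probability at least
$$c\min\{1,w\Gamma^sKq^2\}\ge c\Gamma^{s+2}/K .$$
At least $c\Gamma^{s+2}\ge\lceil\Gamma^{s+1}\rceil$ movies are found, again except with probability $\exp(-n^{\Omega(1)})$. Hence Step 2 succeeds for all groups a.a.s.

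*Joining.* The entries in $I^c\times P_{J-1}$ are independent of the final groups. At least $w'/2$ of these groups lie in distinct clusters, and each has about $K/\Gamma$ movies.

Fix a user cluster. Independently for each such group, with probability at least $c(K^2q/\Gamma)^2$, exactly two of the cluster's users outside $I$ have an entry in the group. They form a uniformly random pair. This gives at least $cw'(K^2q/\Gamma)^2\ge c\Gamma K$ random joins among at most $K$ users, and these connect them, except with probability $\exp(-n^{\Omega(1)})$. The two runs overlap in every cluster, so together they connect each whole cluster.

*Time.* A.a.s. every row and column has at most $2nq$ observed entries, and every block has at most $\log n$. Each round handles $O(wnq)$ entries and matches them by sorting and binary search. The total time is
$$O(wnq\log n)=O\big(\Gamma^2(m_0^2/m)\log n\big)=O(n^\eta m_0^2/m).\qquad∎$$

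## VIII. Concluding Remarks

We have determined how much surplus data reduces the number of ratings that must be read, on a range starting at the lower bound of [1]. For real ratings, we have also determined the exponent of the optimal running time.

Two questions remain open. First, we conjecture that Theorem 3 is tight for binary ratings without condition (1). Our proof needs $nKq^2$ to be small for (R3) and (5), and $nK^4q^3$ to be small for (7). Second, the seed step uses exhaustive search. It would be interesting to know how many reads a polynomial-time algorithm needs in the regimes where such an algorithm exists.
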